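# When One Learning Rate Is Enough: A Symmetry Perspective on Block Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Block heterogeneity of the Hessian has been proposed as a reason why SGD, with its single learning rate, trails Adam on Transformers but not on CNNs. We study when one learning rate can cope with heterogeneity. The answer involves one integer, the *defect* of the group of blockwise rescalings that preserve the loss. Without biases or learned normalization gains, standard CNNs have defect $0$, and an $N$-layer pre-norm ReLU Transformer has defect $3N$.

(i) Consider momentum-free SGD with bounded relative steps on a bias-free sequential ReLU network, with any data and any schedule. If its effective learning rates match those of blockwise Adam in geometric mean throughout the run, then they match in every block. The factor lost depends on depth but not on heterogeneity. Momentum is allowed under a mild condition.

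(ii) We prove a dichotomy for local optimization with small gradient noise. The blocks are well conditioned and weakly coupled, and their scales differ by a factor of up to $K$. If the defect is zero, momentum-free SGD with one adaptive learning rate and one adaptive weight decay reaches a fixed accuracy in $O(\log^2K)$ steps. If the defect is positive, every such method needs $\Omega(K)$ steps in the worst case.

## 1 Introduction

SGD trains convolutional networks (CNNs) about as well as Adam [5] does, but it falls far behind on Transformers. Zhang et al. [18] linked this contrast to *block heterogeneity*: the Hessian spectra of different parameter blocks are alike in CNNs and very different in Transformers. They argued that one learning rate cannot serve blocks of different scales. They also hypothesized that the cause is architectural, since CNNs stack similar blocks in sequence and Transformers do not.

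Their theory concerns block-diagonal quadratics, which carry no information about the architecture. The question behind their hypothesis therefore remains: **which property of an architecture decides whether one learning rate is enough?**

We approach this question through rescaling symmetry. In a ReLU CNN, one layer can grow and another can shrink without changing the network function. SGD can then store a second-moment estimate in the norm of each layer, and that norm divides the layer's learning rate. This effect is known for blocks that are individually scale invariant [1, 11, 12, 15]. We identify the exact amount of symmetry that it requires. Our contributions are the following.

- **An invariant that separates CNNs from Transformers.** We define the defect and compute it for both families, without biases or learned gains (Proposition 1).

- **SGD applies the learning rates of blockwise Adam when the defect is zero.** On bias-free sequential ReLU networks, one scalar controls the mismatch with Adam in all blocks (Theorem 1). For every loss of defect zero, an explicit schedule bounds the mismatch by the fluctuation of the network's overall scale (Theorem 2). Both results assume bounded relative steps. Neither needs smoothness, convexity or a noise model.

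- **A complexity dichotomy.** On a local, near-block-diagonal model with small noise, momentum-free SGD can achieve polylogarithmic dependence on the heterogeneity if and only if the defect is zero (Theorems 3 and 4, Corollary 1). A polynomial lower bound also holds with momentum, for runs that keep a symmetry-invariant scale bounded.

These results concern scale differences *between* blocks, and do not cover the benefits of Adam within a block. The hard instance for the lower bound can be given the symmetries of a Transformer, but it is not itself a Transformer loss.

## 2 Problem Settings and Initial Attempts

### 2.1 Problem Settings

**Notations.** The parameters consist of $L$ nonzero blocks $w_l\in\mathbb R^{d_l}$, with $d_l\ge2$. We write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and

$$\theta_l=w_l/|w_l|,\qquad n_l=|w_l|^2,\qquad z=(\log|w_1|,\dots,\log|w_L|).$$

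Given a subspace $\mathcal V\subseteq\mathbb R^L$, a loss is *$\mathcal V$-invariant* if the map $w_l\mapsto e^{u_l}w_l$ preserves it for every $u\in\mathcal V$. Differentiating in $u$ shows that its gradient $g$ satisfies

$$(\langle w_l,g_l\rangle)_{l\le L}\in\mathcal V^\perp. \tag{1}$$

Theorems 1 and 2 use only (1). This identity survives global gradient clipping, and back-propagated gradients of ReLU networks satisfy it even at kinks.

**Setups.** Let $g^t$ be the gradient of the $t$-th minibatch loss, and let $p^{-1}=0$. SGD is

$$p^t=\beta_1p^{t-1}+g^t,\qquad w^{t+1}=\gamma_t(w^t-\eta_tp^t). \tag{2}$$

The learning rate $\eta_t>0$ and the weight-decay factor $\gamma_t>0$ are scalars shared by all blocks. The *normalized gradient*, *effective learning rate* and *relative step* of block $l$ are

$$G_l=|w_l|\,g_l,\qquad \alpha_l=\eta/n_l,\qquad r_l=\eta|p_l|/|w_l|.$$

Without momentum, the new direction of block $l$ is that of $\theta_l-\alpha_lG_l$, and $r_l=\alpha_l|G_l|$.

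We compare $\alpha_l$ with the rate $1/\sqrt{v_l}$, where

$$v_l^0=(\alpha_l^0)^{-2},\qquad v_l^{t+1}=\beta_{2,t}\big(v_l^t+2|G_l^t|^2\big),\qquad \beta_{2,t}=(\gamma_t^2\eta_t/\eta_{t+1})^2. \tag{3}$$

For constant $\eta$ and $\gamma<1$ we have $\beta_2=\gamma^4$. Then $1/\sqrt{v_l}$ is the rate that blockwise Adam [16, 19] computes from the normalized gradients, with base rate $\sqrt{(1-\beta_2)/(2\beta_2)}$ and a delay of one step. We call

$$M_l^t=\alpha_l^t\sqrt{v_l^t}$$

the *mismatch* of block $l$. It compares the two rates on the gradients of the same run.

### 2.2 Blockwise Spectra Alone Do Not Settle the Question

A rescaling by $u\in\mathcal V$ multiplies the $l$-th principal block of the Hessian by $e^{-2u_l}$. One network function can therefore have very different blockwise spectra. The learning rate supplies one further factor, common to all blocks. This suggests counting the directions that neither can reach.

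**Definition 1.** The *defect* of $\mathcal V$ is $\operatorname{def}(\mathcal V)=L-\dim(\mathcal V+\mathbb R\mathbf 1)$.

The defect is zero exactly when $\mathcal V\supseteq a^\perp$ for some vector $a$ with $\sum_la_l\ne0$. We call $a$ the *degree vector*, and we take $a=\mathbf 1$ if $\mathcal V=\mathbb R^L$. The loss then depends on the norms only through the *overall scale* $\rho=a\cdot z$. Identity (1) becomes

$$\langle w_l,g_l\rangle=a_l\psi\quad\text{for a scalar }\psi. \tag{4}$$

Defect zero means that a rescaling which equalizes the block scales exists. It does not by itself mean that an optimizer finds one. Gradient flow conserves $\sum_lu_ln_l$ for every $u\in\mathcal V$ [3, 7], so any such adjustment must come from finite steps or weight decay.

## 3 Main Results

All proofs are in Appendix B.

### 3.1 Transformers Have Positive Defect, while CNNs Do Not

For an architecture, let $\mathcal V$ be the space of rescalings that preserve the output for all weights and inputs. We omit biases and learned gains, and we take normalization to be exact.

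Our Transformer has one embedding block $W_E$, which may include positions. It has $N$ pre-norm residual layers, each with softmax attention $(W_Q,W_K,W_V,W_O)$ and a ReLU MLP $(W_1,W_2)$. A final normalization precedes the output block $W_U$. Normalization is $x\mapsto x/|x|$. The width, vocabulary size and context length are at least $2$.

**Proposition 1.** *(a) A sequential ReLU network with convolutional, dense and pooling layers has defect $0$, with $a=\mathbf 1$.*

*(b) A ResNet with normalization after every convolution and a linear head has defect $0$, with $a=(0,\dots,0,1)$.*

*(c) The Transformer has $6N+2$ blocks and defect $3N$.*

### 3.2 On Sequential ReLU Networks, a Rate That Is Right on Average Is Right for Every Block

**Theorem 1.** (General schedules.) *Let (4) hold with $a=\mathbf 1$, and run (2). Assume that for some $\bar r,\chi\in[0,1)$, all $l$ and all $t<T$,*

$$r_l^t\le\bar r,\qquad \frac{\beta_1\eta_{t+1}}{\gamma_t\eta_t}\le\chi(1-\bar r)^2. \tag{5}$$

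*If $\omega^{-1}\le\prod_lM_l^t\le\omega$ for all $t\le T$, then*

$$\max_{l,\ t\le T}|\log M_l^t|\le3\log\omega+C_\chi L,$$

*where $C_\chi$ depends only on $\chi$.*

The second condition in (5) is void without momentum. It also holds for $\beta_1=0.9$ when relative steps are at most $2\%$ and the weight decay and changes of $\eta_t$ are small at each step.

Since $\prod_lM_l=\eta^Le^{-2\rho}\prod_l\sqrt{v_l}$, the remaining hypothesis is a single tuning condition on $\eta_t$. The gradient norms of the blocks may differ by arbitrary factors, and may change arbitrarily over time.

> **Takeaway 1.** On a bias-free ReLU CNN, matching Adam in one scalar matches it in all $L$ blocks, up to a factor independent of the heterogeneity.

### 3.3 An Explicit Schedule Reproduces the Rates of Blockwise Adam

The next schedule performs the tuning automatically and removes the term $C_\chi L$. Fix $\beta_2\in(0,1]$ and $\beta_1=0$. The *balanced schedule* is

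$$\gamma_t^2=\prod_l\big(1+(r_l^t)^2\big)^{-a_l/\sum_ja_j},\qquad \eta_{t+1}=\gamma_t^2\eta_t/\sqrt{\beta_2}. \tag{6}$$

It stores nothing for individual blocks, and it gives $\beta_{2,t}=\beta_2$ in (3). For both families of CNNs we have $a\ge0$, so $\gamma_t\le1$.

When $\beta_2<1$ and the steps are very small, $\eta_t$ grows geometrically, as in a warm-up. When $\eta_t$ is stationary, the weight decay is constant.

**Theorem 2.** (Balanced schedule.) *Let $\operatorname{def}(\mathcal V)=0$, and scale $a$ so that its smallest nonzero entry in absolute value has modulus $1$. Run (6) from any $w^0$ and $\eta_0$, and assume $r_l^t\le\bar r<1$ for all $l$ and $t<T$. Put $S=\exp(2\max_{s,t\le T}|\rho_t-\rho_s|)$. Then for all $l$ and $t\le T$,*

$$S^{-1}(S+\bar r^2/2)^{-1/2}\le M_l^t\le S^{3/2}. \tag{7}$$

*Suppose also that $r_l^t\ge\underline r>0$ and $|\rho_t-\rho_s|\le\omega(1+\underline r^2|t-s|/4)$ throughout, where $\omega\le1/4$. Then (7) holds with $S=e^{4\omega}$.*

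The second part allows unbounded total drift of the overall scale. The mismatch tends to $1$ as $\omega$ and $\bar r$ tend to $0$.

### 3.4 Positive Defect Pins the Ratios of Learning Rates

If the defect is positive, there is a nonzero $b$ orthogonal to both $\mathcal V$ and $\mathbf 1$. Since $\log\alpha_l=\log\eta-2z_l$, every run satisfies

$$\sum_lb_l\log M_l=\tfrac12\sum_lb_l\log v_l-2\,b\cdot z. \tag{8}$$

Neither a symmetry nor weight decay changes $b\cdot z$. For each attention layer of the Transformer, (8) gives

$$\frac{M_QM_K}{M_U^2}=\frac{\sqrt{v_Qv_K}}{v_U}\cdot\frac{|W_U|^4}{|W_Q|^2|W_K|^2}.$$

To offset an imbalance among these second moments, SGD must change the scale of the attention logits or of the output. The next section turns this obstruction into a lower bound.

## 4 Case Study of Near-Block-Diagonal Models: A Complexity Dichotomy

We now add symmetry to the block-diagonal model of [18]. We also allow non-quadratic losses, weak coupling and noise. No assumption on the trajectory is needed for the upper bound.

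**Setups and additional notations.** Give block $l$ a scale $\lambda_l\in[1,K]$. Order the blocks by increasing scale, and let the rows of $A$ be the reduced row-echelon basis of $\mathcal V^\perp$ in that order. Put $\rho=Az$, and give $\rho_j$ the scale $\lambda_{L+j}$ of its pivot block. Thus

$$A_{jl}\ne0\ \Longrightarrow\ \lambda_{L+j}\le\lambda_l. \tag{9}$$

A $\mathcal V$-invariant loss is a function $F$ of the *modes* $y=(\theta_1,\dots,\theta_L,\rho_1,\rho_2,\dots)$, which lie in a product of spheres and lines. Given a target $y^*$, let $e_i$ be the geodesic distance from $y_i$ to $y_i^*$, and let $e=\max_ie_i$.

**Assumption 1.** (Local model.) *The loss $F$ is $C^2$ on $\{e\le1\}$, and $\nabla F(y^*)=0$. On this set, the blocks of its Riemannian Hessian satisfy*

$$\frac{\lambda_i}{\kappa}I\preceq H_{ii}\preceq\lambda_iI,\qquad\sum_{j\ne i}\|H_{ij}\|\le\frac{\lambda_i}{4\kappa}.$$

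*At each iterate the oracle returns the gradient of a $\mathcal V$-invariant minibatch loss, which it may choose adaptively. When $e\le1$, the mode gradients $h_i$ of this loss satisfy $|h_i-\nabla_iF|\le\nu\lambda_i$. Initially $e\le1$ and $K^{-1}\le|w_l^0|\le K$.*

Here $\kappa$ measures conditioning within a block, and $K$ measures heterogeneity.

### 4.1 Defect Zero: Heterogeneity Costs Only Logarithms

**Algorithm 1** (Restarted SGD). The parameters are $\delta,\tau,\varepsilon$. Start with $\eta=K^2$ and $E=1$. While $E>\varepsilon$:

1. Query $g$ and compute $\hat r=\eta\big(\sum_l|g_l|^2/|w_l|^2\big)^{1/2}$.
2. If $\hat r\le\delta E$, set $\zeta=1$ and $E\leftarrow(1-\tau)E$. This is a *regular step*.
3. Otherwise set $\zeta=\delta/\hat r$ and $E\leftarrow1$. This is a *restart*.
4. Update $w$ and $\eta$ by (2) and (6), with $\beta_1=0$, $\beta_2=1$ and gradient $\zeta g$.

Each step is an SGD step with the single learning rate $\zeta\eta$.

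**Theorem 3.** (Upper bound.) *Let $\operatorname{def}(\mathcal V)=0$, and let $\Lambda$ be the ratio of the largest to the smallest nonzero $|a_l|$. Let Assumption 1 hold with $\nu\le\varepsilon/(8\kappa)$, where $0<\varepsilon\le1/2$. There are $\delta,\tau$ depending only on $\Lambda,L,\kappa,K$ such that Algorithm 1 stays in $\{e\le1\}$ and stops with $e\le\varepsilon$ after at most*

$$C_\Lambda\,L^4\kappa^6\log^2(2L\kappa K)\log(1/\varepsilon)$$

*steps.*

For both families of CNNs, $\Lambda=1$. The algorithm does not know the individual scales $\lambda_l$. We have not optimized the powers of $L$ and $\kappa$.

### 4.2 Positive Defect: No Schedule Helps

In the next theorem, $\eta_t$, $\gamma_t$ and the momentum coefficient may depend on the instance and on all gradients up to and including $g^t$.

**Theorem 4.** (Lower bound.) *Let $b$ be orthogonal to $\mathcal V$ and $\mathbf 1$, with $\max_lb_l=\|b\|_\infty=1$. Let $K\ge2$ and $0<\nu\le1/16$. There is an instance of Assumption 1 with $\kappa=2$, no coupling, unbiased i.i.d. minibatch losses and blocks of dimension $O(\log K)$, for which the following statements hold. The constants depend only on $\mathcal V$.*

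*(a) With probability at least $1-1/K$, a run of (2) with $b\cdot z^t\le R$ for all $t\le T$ has $e>1/2$ at all these times, provided that*

- *it has no momentum and $T\le c\exp(-2R)\,\nu K$; or*
- *it has momentum coefficients in $[0,1]$, all $\gamma_t\le1$, and $T^2\le c\exp(-2R)\,\nu K$.*

*(b) SGD with suitable blockwise learning rates and no weight decay stays in $\{e\le1\}$ and reaches $e\le10\nu$ in $O(\log(1/\nu))$ steps.*

**Corollary 1.** (Dichotomy.) *Fix $\mathcal V$, $\kappa\ge2$, $\varepsilon\le1/2$ and $\nu=\varepsilon/(8\kappa)$. Consider momentum-free SGD with arbitrary adaptive $\eta_t,\gamma_t>0$. Over the instances of Assumption 1, the best worst-case number of steps needed to reach $e\le\varepsilon$ with probability greater than $1/2$ is $O(\log^2K)$ if $\operatorname{def}(\mathcal V)=0$, and $\Omega(K)$ otherwise.*

The corollary places no restriction on the run, because Assumption 1 promises nothing outside $\{e\le1\}$.

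| Symmetry | Example | One learning rate, no momentum | With momentum, $\gamma_t\le1$ and $b\cdot z$ bounded |
|---|---|---|---|
| Defect $0$ | that of a CNN | $O(\log^2K)$ | not needed |
| Defect $>0$ | that of a Transformer | $\Omega(K)$ | $\Omega(\sqrt K)$ |

**Table 1.** Dependence on heterogeneity under Assumption 1, at fixed accuracy and noise level.

> **Takeaway 2.** In this model, block heterogeneity is a polynomial obstacle for a single learning rate exactly when the defect is positive.

**Remark: the role of noise.** Without noise, alternating long and short steps can handle a few well-separated scales [4]. Theorem 4 shows that very little noise prevents this. Its bounds remain polynomial in $K$ even for $\nu=K^{-1/2}$.

## 5 Conclusion

We asked which property of an architecture makes one learning rate sufficient. When the defect is zero, the block norms can play the role of Adam's second moments, and in our local model heterogeneity costs only logarithmic factors. When the defect is positive, the worst-case cost is polynomial. Two questions remain open. The first is how much biases and learned gains matter, since they can raise the defect. The second is what happens under strong coupling between blocks.

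## Appendix A. Related Works

**On the gap between SGD and Adam.** Zhang et al. [18] and Das et al. [2] bound the advantage of Adam on quadratics. Blockwise versions of Adam are studied in [16, 19]. Other causes of the gap, including the data distribution, are examined in [8, 17]. We instead ask when SGD can itself produce blockwise learning rates.

**Automatic rate tuning under scale invariance.** This is the closest line of work, and the idea that a weight norm acts as an accumulator comes from it [1, 6, 13, 15]. Roburin et al. [12] show that SGD on a scale-invariant block agrees, to second order, with a variant of Adam. This corresponds to the case $\mathcal V=\mathbb R^L$ of Theorem 2. Li et al. [11] prove stationarity rates with logarithmic dependence on scale, also for several scale-invariant groups. They introduce a relative global clipping rule related to our restart step. Removing weight decay by a change of variables, and tracking norms under momentum, follow [10].

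These analyses need each tuned block to be scale invariant, so that $\psi=0$ in (4). An unnormalized ReLU network has no such block. Its norms receive a first-order term, which can dominate the second-order term that does the accumulating. Controlling this term is the content of Theorems 1 and 2. In fact, [11] presents deep scalar products and unbalanced matrix factorization as examples that call for adaptive methods, and both have defect zero.

**Rescaling symmetry and balance.** The conservation laws of gradient flow, and their violation by finite steps and weight decay, appear in [3, 7]. Wang et al. [14] prove a balancing effect of large steps in matrix factorization. Ziyin et al. [20] show that SGD noise drives the weights toward an equilibrium along each symmetry direction, and relate this to warm-up. Leroy et al. [9] observe that rescalings act as choices of learning rates, though not all per-edge rates arise in this way. To our knowledge, these works give neither a pathwise comparison with Adam that is uniform in the heterogeneity nor a complexity classification by symmetry.

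## Appendix B. Proofs

### B.1 Proof of Proposition 1

In (a), a rescaling multiplies the output by $\exp(\sum_lu_l)$. In (b), normalization removes the scale of each convolution, and the output is multiplied by $\exp(u_L)$.

For (c), we claim that $\mathcal V$ is defined by $u_U=0$ and, in every layer,

$$u_Q+u_K=0,\qquad u_V+u_O=u_E,\qquad u_1+u_2=u_E.$$

Under these equations the residual stream is multiplied by $\exp(u_E)$. All normalized vectors and attention logits are unchanged, and so is the output.

For the converse, take orthonormal vectors $x,x'$. Embed two tokens as $x$ and $x'$ at every position, and let $W_U$ be isometric on their span. In each test below, all branches that are not mentioned are zero.

1. With no branch, the input $x$ gives the output $\exp(u_U)W_Ux$. Hence $u_U=0$.
2. Let one MLP send $x$ to $x'$. The final stream is $\exp(u_E)x+\exp(u_1+u_2)x'$. Its direction must be preserved, so $u_1+u_2=u_E$.
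3. The same test with one attention head and an input of length one gives $u_V+u_O=u_E$.
4. Use the input $(x',x)$ and one head with $W_OW_V=x'x'^\top$ and $W_Q^\top W_K=xx'^\top$. The last position has direction $x+\operatorname{sigmoid}(\exp(u_Q+u_K))\,x'$. Hence $u_Q+u_K=0$.

These $3N+1$ equations are independent, and $\mathbf 1\notin\mathcal V$. The defect is therefore $3N$. ∎

### B.2 Proof of Theorem 1

**Removing weight decay.** Put $\Gamma_t=\prod_{s<t}\gamma_s$ and

$$\hat w^t=w^t/\Gamma_t,\qquad\hat\eta_t=\eta_t/\Gamma_t^2,\qquad\Delta^t=\eta_tp^t/\Gamma_t.$$

Then $\hat w^{t+1}=\hat w^t-\Delta^t$ and $\Delta^t=\varphi_t\Delta^{t-1}+\eta_tg^t/\Gamma_t$, where $\varphi_t=\beta_1\eta_t/(\gamma_{t-1}\eta_{t-1})\le\chi(1-\bar r)^2$.

In this proof, $n_l$ denotes $|\hat w_l|^2$. Define $Z_l^t=\hat\eta_t|G_l^t|$ and

$$(k_l^t)^2=(n_l^0)^2+2\sum_{s<t}(Z_l^s)^2.$$

By (3), $k_l^t=\hat\eta_t\sqrt{v_l^t}$. Hence $M_l^t=k_l^t/n_l^t$. Each $k_l^t$ is nondecreasing in $t$.

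**The norms as accumulators.** Let $q_l^0=0$ and $q_l^t=\varphi_t(q_l^{t-1}+|\Delta_l^{t-1}|^2)$. By (4) and induction, $\langle\hat w_l^t,\Delta_l^t\rangle+q_l^t$ does not depend on $l$. Put $U_l=|\Delta_l|^2+2q_l\ge0$. Expanding $|\hat w_l-\Delta_l|^2$ gives

$$n_l^t=m_l^t+c_t,\qquad m_l^t:=n_l^0+\sum_{s<t}U_l^s, \tag{10}$$

where $c_t$ is common to all blocks.

Let $\Omega=2/(1-\chi)^3$. We claim that for $s<t\le T$,

$$U_l^s\le\Omega n_l^s,\qquad\tfrac14(k_l^t)^2\le(n_l^0)^2+\sum_{s<t}n_l^sU_l^s\le\Omega(k_l^t)^2. \tag{11}$$

Drop the index $l$ and put $X=\sqrt n\,|\Delta|$. Consecutive values of $n$ differ by a factor of at most $(1-\bar r)^{-2}$. Therefore

$$X^t\le Z^t+\chi X^{t-1},\qquad n^tq^t\le\chi\big(n^{t-1}q^{t-1}+(X^{t-1})^2\big),\qquad\frac{q^t}{n^t}\le\chi\Big(\frac{q^{t-1}}{n^{t-1}}+1\Big).$$

The third inequality gives $U/n\le2/(1-\chi)\le\Omega$. The second gives $\sum nU\le\frac2{1-\chi}\sum X^2$. By Young's convolution inequality, the first gives $\sum X^2\le(1-\chi)^{-2}\sum Z^2$. Finally,

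$$(Z^t)^2\le2n^t\big(|\Delta^t|^2+\varphi_t^2|\Delta^{t-1}|^2\big)\le2n^tU^t.$$

These bounds prove (11). In particular, $U_l^s\le\Omega k_l^t$ for $s<t$.

Write $n_*,m_*,k_*$ for the minima over $l$.

**Step 1: $n_l-n_*=m_l-m_*\le C_1k_l$, where $C_1=2\Omega$.** Fix $j$ and let $Y=(n_l-n_j)_+\le n_l$. By (10), $Y^{s+1}\le Y^s+U_l^s$. Hence

$$(Y^{s+1})^2\le(Y^s)^2+(2+\Omega)n_l^sU_l^s.$$

Summing and using (11) gives $(Y^t)^2\le(2+\Omega)\Omega(k_l^t)^2\le(C_1k_l^t)^2$.

**Step 2: $n_*\ge k_*/C_2$, where $C_2=\omega(1+C_1)^{L-1}$.** We may assume $n_*\le k_*$. Step 1 then gives $n_l/k_l\le1+C_1$ for all $l$. The product of these ratios is at least $1/\omega$, so each is at least $1/C_2$.

**Step 3: $m_*\le C_3k_*$, where $C_3=2(C_1+\Omega+2\Omega C_2)$.** We use induction on $t$; the case $t=0$ is clear. Write $h=k_*^t$ and choose $j$ with $k_j^t=h$. Let $t_0<t$ be the last time with $k_*^{t_0}\le h/2$. By Step 1 and the induction hypothesis,

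$$m_j^{t_0}\le(C_3/2+C_1)h.$$

If there is no such time, take $t_0=0$. The same bound holds because $m_j^0\le h$.

We have $U_j^{t_0}\le\Omega h$. For $t_0<s<t$, Step 2 gives $n_j^s\ge h/(2C_2)$. By (11), the terms $U_j^s$ at these times sum to at most $2\Omega C_2h$. Hence $m_*^t\le m_j^t\le C_3h$.

**Step 4: $n_*\le C_4k_*$, where $C_4=\max\{C_3,\ \omega(4+4C_1)^{L-1}\}$.** Assume this before time $t$. By Step 1 and monotonicity, $n_l^0$ and all $n_l^s$ with $s<t$ are at most $C_4k_*^t+C_1k_l^t$. So (10) and (11) give, at time $t$,

$$m_l\ge\frac{k_l^2}{4(C_4k_*+C_1k_l)}. \tag{12}$$

Suppose that $n_*>C_4k_*$ at time $t$. Then $c_t=n_*-m_*>0$ by Step 3. Thus $n_l>m_l$ and $n_l>C_4k_*$ for all $l$. By (12), $4n_l(n_l+C_1k_l)\ge k_l^2$, which implies $n_l/k_l\ge1/(4+4C_1)$.

The block attaining $k_*$ has $n_l/k_l>C_4$. Therefore $\prod_ln_l/k_l>\omega$, a contradiction.

**Conclusion.** Steps 1 and 4 give $n_l\le(C_1+C_4)k_l$. Steps 2 and 3 give

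$$m_l=n_l-n_*+m_*\le n_l+C_3k_*\le(1+C_2C_3)n_l.$$

With (12), we obtain

$$\frac1{C_1+C_4}\le M_l\le4(C_1+C_4)(1+C_2C_3).$$

Each of $C_2,C_3,C_4$ is at most $\omega\exp(O_\chi(L))$. ∎

### B.3 Proof of Theorem 2

We return to the original variables. Define $m_l^0=n_l^0$ and

$$m_l^{t+1}=\gamma_t^2\big(m_l^t+(r_l^t)^2n_l^t\big),\qquad x_l=n_l/m_l,\qquad D_l=m_l/\eta.$$

Then $\alpha_l=1/(D_lx_l)$. A prime denotes the value at the next step.

**Lemma 1.** *Under (4) and (6), for any scaling of $a$,*

$$D_l'=\sqrt{\beta_2}\,D_l(1+r_l^2x_l),\qquad D_l'^2=\beta_2\big(D_l^2+(2/x_l+r_l^2)|G_l|^2\big), \tag{13}$$

$$\sum_l|a_l|\,|\log x_l^t|\le2\max_{s\le t}|\rho_t-\rho_s|. \tag{14}$$

*Moreover, $x_l=1$ if $a_l=0$ or $\mathcal V=\mathbb R^L$.*

*Proof.* The first identity in (13) follows from the definitions. The second follows by squaring, since $D_lx_lr_l=|G_l|$.

By (4), $n_l'=\gamma^2(n_l+r_l^2n_l-2\eta a_l\psi)$. Hence $n_l=m_l+a_lc$, where $c_0=0$ and $c'=\gamma^2(c-2\eta\psi)$. This proves the last assertion. It also shows that all the nonzero numbers $a_l\log x_l$ have the sign of $c$.

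Put $\mu=\frac12\sum_la_l\log m_l$. Using (6),

$$\rho-\mu=\tfrac12\sum_la_l\log x_l,\qquad\mu'-\mu=\tfrac12\sum_la_l\log\frac{1+r_l^2x_l}{1+r_l^2}. \tag{15}$$

The last fraction lies between $1$ and $x_l$. Since the signs agree, $\mu'$ lies between $\mu$ and $\rho$. As $\mu_0=\rho_0$, the value $\mu_t$ is a convex combination of $\rho_0,\dots,\rho_t$. The left side of (14) equals $2|\rho_t-\mu_t|$, so (14) follows. ∎

With the scaling in Theorem 2, Lemma 1 gives $x_l\in[1/S,S]$. Comparing (13) with (3) yields

$$v_l/S\le D_l^2\le(S+\bar r^2/2)\,v_l.$$

Since $M_l=\sqrt{v_l}/(D_lx_l)$, this proves (7).

For the second part, we show by induction that $|\log x_l^t|\le4\omega\le1$. For $\pi\in[0,1]$ and $|\log x|\le1$,

$$|\log(1-\pi+\pi x)|\ge\tfrac12\pi|\log x|.$$

For $x\ge1$ this follows from concavity of the logarithm. For $x<1$ the left side is at least $\pi(1-x)$, and $1-x\ge\frac12|\log x|$.

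Apply this in (15) with $\pi=r_l^2/(1+r_l^2)$. For $s<t$ we get $\mu_{s+1}=(1-q_s)\mu_s+q_s\rho_s$, where $1\ge q_s\ge q:=\underline r^2/4$. Thus $\mu_t=\mathbb E\rho_{t-j}$ for a random lag $j$ with $\Pr(j>i)\le(1-q)^i$. Therefore

$$|\rho_t-\mu_t|\le\omega(1+q\,\mathbb Ej)\le2\omega.$$

This closes the induction, and (7) follows as before. ∎

### B.4 Proof of Theorem 3

Let $u_i$ be the unit tangent vector at $y_i$ that points away from $y_i^*$. It is arbitrary when $e_i=0$.

**Lemma 2.** *If $e\le E\le1$ and $\nu\le E/(8\kappa)$, then $|h_i|\le2\lambda_iE$ for every mode. If also $e_i\ge E/2$, then $\langle h_i,u_i\rangle\ge\lambda_iE/(8\kappa)$.*

*Proof.* Follow the product geodesic from $y^*$ to $y$ in unit time. Along it, each $u_j$ is parallel, and the covariant derivative of $\nabla_iF$ is $\sum_je_jH_{ij}u_j$. Integration gives

$$|\nabla_iF|\le\lambda_ie_i+\frac{\lambda_iE}{4\kappa},\qquad\langle\nabla_iF,u_i\rangle\ge\frac{\lambda_ie_i}\kappa-\frac{\lambda_iE}{4\kappa}.$$

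The noise changes each quantity by at most $\lambda_iE/(8\kappa)$. ∎

**One step in terms of modes.** If $\mathcal V\ne\mathbb R^L$, scale $a$ to be the single row of $A$. Its pivot entry is $1$, and its nonzero entries have modulus in $[1/\Lambda,\Lambda]$. We have

$$G_l=h_l+a_l\psi\theta_l,\qquad h_l\perp\theta_l,$$

where $\psi=h_{L+1}$. If $\mathcal V=\mathbb R^L$, there is no scale mode and $\psi=0$.

Put $\alpha_l=\eta/n_l$, $\tilde\alpha_l=\zeta\alpha_l$ and $r_l=\tilde\alpha_l|G_l|$. Choose

$$\delta=1/(128\Lambda\sqrt L\,\kappa).$$

Then $|r|\le\delta E$ in a regular step, and $|r|=\delta$ in a restart. In both cases $r_l\le1/4$.

The direction $\theta_l$ turns toward $-h_l$ by the angle $\arctan\big(\tilde\alpha_l|h_l|/(1-\tilde\alpha_la_l\psi)\big)$. By (6),

$$\rho'-\rho=\tfrac12\sum_la_l\log\Big(1-\frac{2\tilde\alpha_la_l\psi}{1+r_l^2}\Big).$$

Since $\tilde\alpha_l|a_l\psi|\le r_l\le1/4$, every mode takes a geodesic step $y_i'=\exp_{y_i}(-s_ih_i)$ with

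$$s_l\in[\tfrac12,2]\,\tilde\alpha_l\quad(l\le L),\qquad s_{L+1}\in[\tfrac12,2]\sum_la_l^2\tilde\alpha_l. \tag{16}$$

Each step has length $s_i|h_i|\le2\Lambda\sqrt L\,|r|$. The exponential map of a sphere or a line is $1$-Lipschitz, so

$$e_i'\le|e_iu_i-s_ih_i|. \tag{17}$$

Suppose $e\le E$. Let $\tilde E=E$ for a regular step and $\tilde E=1$ for a restart. Then $s_i|h_i|\le\tilde E/(64\kappa)$. Lemma 2 applies with $\tilde E$, because $E>\varepsilon$.

If $e_i<\tilde E/2$, then $e_i'\le3\tilde E/4$. Otherwise Lemma 2 gives $|h_i|\le16\kappa\langle h_i,u_i\rangle$, and hence $s_i^2|h_i|^2\le e_is_i\langle h_i,u_i\rangle$. By (17), $e_i'^2\le e_i^2-e_is_i\langle h_i,u_i\rangle$. Therefore

$$e_i'\le e_i-\frac{s_i\lambda_i\tilde E}{16\kappa}. \tag{18}$$

In particular, a restart preserves $e\le E$, since it resets $E$ to $1$.

**Parameters.** Set $S=\exp(4\Lambda)$ and

$$J=\lceil C_2L^2\kappa^2\log(2L\kappa K)\rceil,\qquad B=C_1J\kappa,\qquad\tau=\frac1{32\kappa B}.$$

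Here $C_1=3073S^3\Lambda^2$, and $C_2$ will depend only on $\Lambda$. An *epoch* is a maximal run of regular steps, possibly empty, together with the restart that follows it, if any.

We prove by induction that during the first $J$ epochs

$$e\le E,\qquad D_l\le B\lambda_l/S. \tag{19}$$

Both hold initially, since $D_l^0\in[K^{-4},1]$. Suppose they hold up to the current step. Then the scale mode has stayed within distance $1$ of its target. Lemma 1, applied to the gradients $\zeta g$, gives $x_l\in[1/S,S]$ so far.

**The error bound.** We have $\alpha_l=1/(D_lx_l)\ge1/(B\lambda_l)$. In a regular step, (16) therefore gives $s_i\lambda_i\ge1/(2B)$ for every mode. For the scale mode, use the term of the pivot block. By (18), $e'\le(1-\tau)E$. Restarts were handled above.

**The bound on $D_l$.** Lemma 2 and (9) give $|G_l|\le4\Lambda\lambda_lE$. In a restart, $\zeta E<1$. So the sum of $(\zeta E)^2$ over an epoch is at most $1/\tau+1\le2/\tau$. By (13),

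$$D_l'^2\le1+3S\cdot16\Lambda^2\lambda_l^2\cdot\frac{2J}\tau\le3073\,S\Lambda^2J\kappa B\lambda_l^2=\Big(\frac{B\lambda_l}S\Big)^2.$$

This proves (19).

**Counting restarts.** By (13), each $D_l$ is nondecreasing, and a restart multiplies $\prod_lD_l$ by at least $1+\delta^2/S$. If $J$ restarts occurred, (19) would give

$$\frac{J\delta^2}{2S}\le L\log(BK^5)=L\log(C_1J\kappa K^5).$$

This is false when $C_2$ is large enough. Hence the algorithm stops within $J$ epochs, with $e\le E\le\varepsilon$.

Each epoch has at most $\tau^{-1}\log(1/\varepsilon)+2$ steps. The total is $O_\Lambda(J^2\kappa^2\log(1/\varepsilon))$, as claimed. ∎

### B.5 Proof of Theorem 4

Constants denoted by $C$ depend only on $\mathcal V$ and may change from line to line.

**The instance.** Relabel the blocks so that $b_L=1$. Set $\lambda_L=K$, and set $\lambda_l=1$ for $l<L$. Take $d_L=\lceil8\log(6K^2)\rceil$ and $d_l=2$ for $l<L$. Choose unit vectors $\theta_l^*$, put $\rho^*=0$, and define

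$$F=\sum_i\lambda_i(1-\cos e_i),\qquad F_t=F+\nu K\langle\xi_t,\theta_L\rangle.$$

The $\xi_t$ are independent uniform unit vectors. Start from unit vectors $w_l^0$ at angle $1$ from $\theta_l^*$. Then $z^0=0$, so $R\ge0$.

The Hessian is block diagonal, with $H_{ii}=\lambda_i\cos(e_i)I$. Since $\cos1>1/2$, Assumption 1 holds with $\kappa=2$.

Put $C_0=1+\max_l\sum_j|A_{jl}|$. By (9), for $l<L$,

$$G_l=-\theta_l^*+\sigma_l\theta_l,\qquad|\sigma_l|\le C_0,\qquad|G_l|\le C_0. \tag{20}$$

**(a) The noise cannot be cancelled.** The span of $\theta_L^t$, $\theta_L^*$ and $p_L^{t-1}$ is determined before $\xi_t$ is drawn. If $\xi_t$ is within distance $1/2$ of this span, then one of at most three orthonormal coordinates of $\xi_t$ has modulus at least $1/2$.

The standard spherical cap bound states that $\Pr(\langle\xi,u\rangle\ge x)\le\exp(-d_Lx^2/2)$ for a unit vector $u$. So this event has probability at most $6\exp(-d_L/8)\le K^{-2}$. We take $c\le1$, so that $T\le K$. With probability at least $1-1/K$, the event occurs at none of the first $\lfloor K\rfloor$ steps. We assume this from now on.

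Use $\hat w$, $\hat\eta$ and $\Delta$ from Section B.2. Then

$$\Delta_l^t=\hat\eta_t\sum_{s\le t}\pi_{s,t}\frac{G_l^s}{|\hat w_l^s|},\qquad\pi_{s,t}=\frac{\Gamma_t}{\Gamma_s}\prod_{s<i\le t}\beta_{1,i}.$$

Let $P_t=\sum_s\pi_{s,t}$ and $\vartheta_t=\hat\eta_tP_t$. Without momentum, $P_t=1$. In the momentum case, $P_t\le T$. In both cases $TP_t\le c\exp(-2R)\nu K$.

Projecting $\Delta_L^t$ onto the orthogonal complement of the span above gives

$$|\Delta_L^t|\ge\frac{\hat\eta_t\nu K}{2|\hat w_L^t|}. \tag{21}$$

**The other blocks barely move.** Let $\varrho=1/(64C_0)$. We prove by induction that $|\hat w_l^t-w_l^0|\le\varrho t/T$ for all $l<L$ and $t\le T$. Assume this up to time $t<T$.

Let $o_l$ be the unit tangent vector at $w_l^0$ that points toward $\theta_l^*$. For $s\le t$ we have $|\langle\theta_l^s,o_l\rangle|\le2\varrho$. By (20), $\langle G_l^s,o_l\rangle\le-\sin1+1/32\le-1/2$. Hence

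$$|\Delta_l^t|\le2C_0\vartheta_t,\qquad-\langle\Delta_l^t,o_l\rangle\ge\vartheta_t/4.$$

If $\vartheta_t\le1/(8C_0)$, then $|\hat w_l^{t+1}|\ge1/2$. Otherwise $|\hat w_l^{t+1}|\ge\vartheta_t/4-\varrho\ge\vartheta_t/8$. In either case,

$$C^{-1}(1+\vartheta_t)\le|\hat w_l^{t+1}|\le C(1+\vartheta_t)\qquad(l<L).$$

The value $b\cdot z$ is the same for $w$ and $\hat w$, and $\sum_{l<L}b_l=-1$. So the bound $b\cdot z\le R$ at times $t$ and $t+1$ gives

$$|\hat w_L^t|\le C\exp(R),\qquad|\hat w_L^{t+1}|\le C\exp(R)(1+\vartheta_t).$$

With (21), this yields $\hat\eta_t\nu K\le C\exp(2R)(1+\vartheta_t)$. Multiplying by $P_t/(\nu K)$ gives $\vartheta_t\le(Cc/T)(1+\vartheta_t)$.

For small $c$ we conclude that $2C_0\vartheta_t\le\varrho/T$, which closes the induction. Each direction $\theta_l$ with $l<L$ has turned by at most $\arcsin\varrho$. Hence $e>1/2$.

**(b) Blockwise learning rates.** Give block $l$ the learning rate $c_0n_l/\lambda_l$, where $c_0$ is a small constant. By (9), $r_l\le Cc_0(e+\nu)$. Put $X_t=(1-c_0/4)^t+9\nu\le2$.

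While $e\le1$, each direction takes a geodesic step with $s_l\lambda_l\in[c_0/2,2c_0]$, as in (16). By (17) and $\sin e_l\ge e_l/2$,

$$e_l'\le(1-c_0/4)e_l+2c_0\nu.$$

Thus $e_l^t\le\min(1,X_t)$ for $l\le L$.

For the scale modes, $z_l'-z_l=-(c_0/\lambda_l)\langle G_l,\theta_l\rangle+O(r_l^2)$. Hence

$$\rho'=\rho-c_0\mathsf N\sin\rho+O\big(c_0^2(e+\nu)^2\big),\qquad\mathsf N_{jk}=\sum_lA_{jl}A_{kl}\frac{\lambda_{L+k}}{\lambda_l},$$

where the sine acts entrywise.

If a row of $A$ has pivot $L$, then that row is the $L$-th coordinate vector and all other rows vanish in column $L$. Every other row has scale $1$. So $\mathsf N$ is symmetric and $\mathsf N\preceq CI$. The pivot columns give $\mathsf N\succeq I$.

While $|\rho^t|$ is below both $X_t$ and a small constant, it follows that

$$|\rho^{t+1}|\le(1-c_0/2)|\rho^t|+C'c_0^2X_t$$

for a constant $C'$. Since $\rho^0=0$ and $X_{t+1}\ge(1-c_0/4)X_t$, induction gives $|\rho^t|\le4C'c_0X_t$. For small $c_0$ this maintains all the conditions used above.

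Therefore $e\le\min(1,X_t)$ at every step, and $e\le10\nu$ after $O(\log(1/\nu))$ steps. ∎

### B.6 Proof of Corollary 1

The upper bound is Theorem 3.

For the lower bound, take the instance of Theorem 4. Let $R$ be the maximum of $b\cdot z$ on $\{e\le1\}$. Since $b$ lies in the row space of $A$, this maximum is bounded independently of $K$. Let the oracle return the zero loss whenever $b\cdot z>R$, as Assumption 1 permits.

Once $b\cdot z>R$, momentum-free SGD only multiplies $w$ by scalars. Then $b\cdot z$ never changes again, and $e>1$ forever. Before that time, Theorem 4(a) applies. Thus, with probability at least $1-1/K$, we have $e>1/2$ during the first $\lfloor c\exp(-2R)\nu K\rfloor$ steps. ∎
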